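# Recovering the control of the coagulation–fragmentation equation from one snapshot

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the coagulation–fragmentation equation in which a bounded, positive, measurable function of time multiplies the coagulation kernel, and ask whether the size distribution at one instant determines this control. Fragmentation follows a power law with rate $x^\lambda$, $0<\lambda<1$, and daughter exponent $\nu\in(-1,0]$. The coagulation kernel has growth exponent less than $\lambda$ in each variable, is smooth up to zero size, and is positive at the origin. Initial data are nonzero and have a finite second moment. If $\lambda\notin\mathbb Q+\nu\mathbb Q$ and the initial datum is smooth at zero size, we prove that the terminal distribution on an arbitrarily short interval $(0,x_{\max})$ determines the elapsed time and, given the datum, the control. Under the same hypotheses, the whole terminal distribution determines the elapsed time, the control and the datum together. With no arithmetic condition on $\lambda$, the short interval still determines time and control for every known datum in an explicit residual set. In both settings, steady and periodic states cannot be reached in finite time, and the optimal control is unique for a generic linear terminal cost.

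## 1 Introduction

A population of particles that merge in pairs and break up spontaneously is described by its number density $f(t,x)$, where $x>0$ is the particle size; see [4] for the general theory. Sartor [16] recently studied the controlled model

$$\partial_t f=u(t)\,\mathcal Cf+\mathcal Ff,\qquad f(0)=f_{\rm in}.\tag{1.1}$$

The coagulation operator is

$$\mathcal Cf(x)=Q(f,f)(x)-f(x)\int_0^\infty K(x,y)f(y)\,dy,\qquad Q(f,g)(x)=\frac12\int_0^xK(y,x-y)f(y)g(x-y)\,dy.$$

The break-up rate is $x^\lambda$, after a choice of time unit, and the daughter distribution is $(2+\nu)x^\nu y^{-1-\nu}$. With $\beta=1+\nu$, this gives

$$\mathcal Ff=-x^\lambda f+\mathcal F_gf,\qquad \mathcal F_gf(x)=(1+\beta)\,x^{\beta-1}\int_x^\infty y^{\lambda-\beta}f(y)\,dy.$$

Controls belong to the set $\mathcal U_T$ of measurable functions $u:(0,T)\to[u_{\min},u_{\max}]$, where $0<u_{\min}<u_{\max}<\infty$. Existence of minimisers and, for bounded kernels, a minimum principle are obtained in [16] for

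$$J(u)=\frac w2\int_0^T(u-1)^2\,dt+\psi\bigl(f_u(T)\bigr),\qquad w\ge0.\tag{1.2}$$

### 1.1 Motivations

The terminal cost sees the control only through $f_u(T)$. It is therefore natural to ask how many controls produce the same terminal state. Two neighbouring models suggest that there should be very many.

**Pure coagulation.** Without fragmentation the control is a change of time. The terminal state depends only on $\int_0^Tu$.

**Linear break-up rate.** In the Aizenman–Bak model [1], one has $K\equiv2$, $\lambda=1$ and $\nu=0$. The function $s(t)^2e^{-s(t)x}$ then solves (1.1) whenever $s'=1-us^2$. For exponential data, a single number again carries everything that remains of the control.

We show that the range $0<\lambda<1$ considered in [16] behaves in the opposite way, under the hypotheses stated below.

### 1.2 The identification problem

We study the following question.

> Is the end-point map $(T,u)\mapsto f_u(T)$ injective? Does it remain so if only the smallest particles are observed, or if the initial datum is also unknown?

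A heuristic explains the role of $\lambda<1$. A particle of size $x$ escapes break-up for a time $t$ with probability $e^{-tx^\lambda}$. Suppose that two particles of size $x/2$ are present at time $0$, merge at time $t$, and survive until $T$. The corresponding factor is

$$\exp\bigl(-[\,T+(2^{1-\lambda}-1)t\,]\,x^\lambda\bigr).$$

The merged particle thus looks older than the experiment, and the excess records the time of the merger. Section 3 turns this observation into a proof.

### 1.3 Contributions and related work

#### 1.3.1 Related work

Inverse problems in this field have mainly concerned coefficients that depend on size. Doumic, Escobedo and Tournus recover fragmentation coefficients from a long-time profile [6] or from short-time behaviour [7]. Jones, Ball and Connaughton fit homogeneous coagulation kernels numerically [10].

Two recent papers treat the initial datum when the dynamics are known. Le, Tran and Nguyen reconstruct it from boundary time series for a model with size diffusion [12]. Das asks whether the present state of a linear fragmentation equation determines its past, and develops a least-squares reconstruction [5].

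For linear fractional diffusion, time-dependent sources have been recovered from final data; see Janno [9]. A more distant analogue is the theorem of Hambly and Lyons that iterated integrals determine a path of bounded variation up to tree-like equivalence [8]. In bilinear control, the classical obstruction to exact controllability is that reachable sets are small [3]. That result does not say how many controls lead to a given state.

We know of no earlier result that determines a time-dependent coagulation rate from one size distribution, even with the datum and the horizon known.

Several ingredients are borrowed. Separating the terms of an expansion by an irrational exponent is familiar from inverse problems for fractional equations. Confluent hypergeometric solutions of the fragmentation equation appear in McGrady and Ziff [13]. Reading information from nonlinear interactions of singular data, as in Section 4, is in the spirit of [11]. The tools of Section 2 are credited there.

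#### 1.3.2 Main contributions

All results hold under Assumptions H of Section 2.2, for nonzero solutions with bounded second moment. The kernel may be unbounded, controls are only measurable, and there is no smallness condition.

1. **Smooth initial data.** Suppose that $\lambda\notin\mathbb Q+\nu\mathbb Q$, and that the kernel and the data are smooth at zero size. Then $(T,u,f_{\rm in})\mapsto f(T)$ is injective. For a known datum, any window $(0,x_{\max})$ determines $(T,u)$; see Theorem 3.1.

2. **Every fragmentation exponent.** For a known datum in an explicit residual set, any window $(0,x_{\max})$ determines $(T,u)$ with no arithmetic condition. This set does not depend on the coefficients; see Theorem 4.2.

3. **Consequences for control.** In either setting, no steady or periodic state is reachable, and optimal controls are unique for generic linear terminal costs. Every admissible control is also the unique minimiser of (1.2) for $w=0$ and a suitable smooth convex terminal cost; see Theorem 5.1.

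## 2 The controlled equation

This section fixes the setting and proves a uniqueness result, in both directions of time, that completes both identification arguments.

### 2.1 Functional setting

For $k=1,2$, let $X_{0,k}=L^1((0,\infty),(1+x)^k\,dx)$, with norm $\|\cdot\|_{0,k}$ and nonnegative cone $X_{0,k}^+$. We write $M_k=\int x^kf\,dx$ for any $k\geq 0$. Constants denoted by $C$ may depend on the coefficients and on the solutions under consideration.

### 2.2 The notion of solution and standing assumptions

> **Assumptions H.**
>
> **(H1)** $0<\lambda<1$ and $0<\beta\le1$.
>
> **(H2)** $K:[0,\infty)^2\to[0,\infty)$ is Borel and symmetric, and $K(x,y)\le K_0(1+x)^\mu(1+y)^\mu$ with $0\le\mu<\lambda$.
>
> **(H3)** $K(0,0)>0$, and there is $r\in(0,1]$ such that $|K(x,y)-K(0,y)|\le Cx(1+y)$ for $x\le r$ and $y\ge0$.

The first two are the assumptions of [16], with fragmentation switched on. Section 3 also uses the following.

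> **(H4)** $K\in C^\infty([0,r]^2)$. Moreover, $K(\cdot,y)\in C^\infty([0,r])$ for every $y\geq0$, and $|\partial_x^lK(x,y)|\le C_l(1+y)$ for all $l$ and $x\le r$.

Positive constants, the kernels $(1+x)^\mu(1+y)^\mu$, and their truncations to a square $[0,R]^2$ satisfy (H2)–(H4). In Sections 3 and 4 we move a constant factor from $K$ to $u$, so that $K(0,0)=2$.

**Definition 2.1.** A *solution* on $[0,T]$, with $T>0$, is a nonnegative $f\in C([0,T];X_{0,1})$ that is bounded in $X_{0,2}$ and satisfies the time-integrated form of (1.1) in $X_{0,1}$.

Both $\mathcal C$ and $\mathcal F$ send bounded sets of $X_{0,2}$ to bounded sets of $X_{0,1}$. Solutions are therefore Lipschitz in time with values in $X_{0,1}$. For $|\phi(x)|\le C(1+x)$,

$$\begin{aligned}\frac d{dt}\int\phi f={}&\frac u2\iint K(x,y)\,[\phi(x+y)-\phi(x)-\phi(y)]\,f(x)f(y)\,dx\,dy\\&+\int x^\lambda f(x)\Bigl[(1+\beta)\int_0^1\phi(\theta x)\theta^{\beta-1}d\theta-\phi(x)\Bigr]dx.\end{aligned}\tag{2.1}$$

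In particular, $M_1$ is constant.

**Remark 2.2.** For $f_{\rm in}\in X^+_{0,2}$, the solution obtained by truncation in [16, Theorem 2.8 and Remark 3.4] belongs to this class. Indeed, the truncated solutions satisfy

$$M_2'\le u_{\max}K_0(M_1+M_{1+\mu})^2-\frac{M_{2+\lambda}}{2+\beta}.$$

Hölder's inequality gives $M_{1+\mu}\le M_1^{1-\vartheta}M_{2+\lambda}^{\vartheta}$ with $\vartheta=\mu/(1+\lambda)<1/2$. Hence $M_2'\le C$, uniformly in the truncation and the control.

### 2.3 Forward and backward uniqueness

It is convenient to factor out the rate at which coagulation removes the smallest particles. Given a base time $t_0\in\{0,T\}$, set

$$L(t,x)=u(t)\int K(x,y)f(t,y)\,dy,\qquad\Lambda(t)=\int_{t_0}^tL(s,0)\,ds,\qquad\tilde f=e^\Lambda f,\qquad v=e^{-\Lambda}u.$$

We call $(\tilde f,v)$ the pair *normalised at $t_0$*. Since $uf=v\tilde f$, it satisfies the closed system

$$\partial_t\tilde f=v\,\mathcal C\tilde f+\mathcal F\tilde f+\Lambda'\tilde f,\qquad\Lambda'=v\int K(0,y)\tilde f(y)\,dy.\tag{2.2}$$

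> **Proposition 2.3.** Let $f_1,f_2$ be solutions on $[0,T]$ with controls $u_1,u_2$, normalised at the same base time. If $v_1=v_2$ and $\tilde f_1(t_1)=\tilde f_2(t_1)$ for some $t_1\in[0,T]$, then $u_1=u_2$ and $f_1=f_2$ on $[0,T]$.
>
> Likewise, if $u_1=u_2$ and $f_1(t_1)=f_2(t_1)$, then $f_1=f_2$.

The backward direction uses creation of stretched exponential moments, a phenomenon well known for the Boltzmann equation [2].

**Lemma 2.4.** For every solution and every $t_2\in(0,T]$, there is $\varepsilon_0\in(0,1]$ such that

$$\sup_{t\in[t_2,T]}\int(1+x)e^{\varepsilon_0x^\lambda}f(t,x)\,dx<\infty.$$

*Proof.* Let $a=\lambda/(1+\beta+\lambda)$, and fix $s\in[0,T)$ and $A>0$. For $s\le t\le\min\{s+1,T\}$, put

$$\varepsilon=\tfrac a2(t-s),\qquad\omega(x)=\min\{\varepsilon x^\lambda,A\},\qquad Y=\int xe^{\omega}f,\qquad Z=\int_{\{\varepsilon x^\lambda<A\}}x^{1+\lambda}e^\omega f.$$

Note that $\int(1+x)e^\omega f\le C(1+Y)$. We apply (2.1) to $\phi=xe^\omega$. Its time dependence is admissible because $M_2$ is bounded, and contributes $aZ/2$ to $Y'$.

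**Fragmentation.** This term equals

$$-(1+\beta)\int x^{1+\lambda}f(x)\int_0^1\theta^\beta\bigl(e^{\omega(x)}-e^{\omega(\theta x)}\bigr)d\theta\,dx.$$

The difference of exponentials is nonnegative. Where $\varepsilon x^\lambda<A$, convexity bounds it below by $(1-\theta^\lambda)(e^{\omega(x)}-1)$. The term is therefore at most $-aZ+aM_{1+\lambda}$.

**Coagulation.** By symmetry, take $y\le x$. Then

$$\phi(x+y)-\phi(x)-\phi(y)\le x\bigl(e^{\omega(x+y)}-e^{\omega(x)}\bigr)+ye^{\omega(x+y)}.$$

If $\varepsilon x^\lambda\ge A$, the right-hand side is $ye^{\omega(x)}$. By the bound on $M_2$, this region contributes at most $C(1+Y)$.

Otherwise, $\omega(x+y)-\omega(x)\le(y/x)^{1-\lambda}\omega(y)$. By convexity, the right-hand side is then at most $2x^\lambda y^{1-\lambda}e^{\omega(x)+\omega(y)}$. Since $\mu<\lambda$, this region contributes at most

$$C(1+Y)\int_{\{\varepsilon x^\lambda<A\}}(1+x)^{\lambda+\mu}e^\omega f\le\frac a2Z+C(1+Y)^p,\qquad p=1+\frac{1+\lambda}{1-\mu},$$

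where we used Young's inequality.

Altogether, $Y'\le C(1+Y)^p$ and $Y(s)=M_1$, with $C$ independent of $s$ and $A$. Hence $Y\le C$ for $t-s\le t_*$, where $t_*>0$ is also independent of $s$ and $A$. Let $A\to\infty$ and, for $t\ge t_2$, choose $s=t-\min\{t_2,t_*\}$. ∎

*Proof of Proposition 2.3.* Set $g=\tilde f_1-\tilde f_2$.

**Forward in time.** We use the classical sign argument of [17]. For $\phi=(1+x)\operatorname{sgn}g$,

$$[\phi(x+y)-\phi(x)-\phi(y)]\,g(x)\le(1+2y)|g(x)|.$$

Multiply by $\frac v2K(x,y)(\tilde f_1+\tilde f_2)(y)$ and integrate. The bound on the second moments shows that coagulation contributes at most $C\|g\|_{0,1}$ to $\frac d{dt}\|g\|_{0,1}$. Fragmentation contributes at most $\beta^{-1}\int x^\lambda|g|$. The term $\Lambda'\tilde f$ in (2.2) is locally Lipschitz on $X_{0,1}$. Grönwall's lemma gives $g=0$ on $[t_1,T]$.

**Backward in time.** We use Ovsyannikov's iteration [14]. Fix $t_2\in(0,t_1)$ and choose $\varepsilon_0$ as in Lemma 2.4 for both solutions. Let $|g|_\varepsilon=\int e^{\varepsilon x^\lambda}|g|$. This weight is nondecreasing and submultiplicative, and $(1+x)^\mu\le1+x^\lambda$. Thus, on $[t_2,t_1]$, equation (2.2) yields

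$$|\partial_tg|_\varepsilon\le C\,|(1+x^\lambda)g|_\varepsilon\le\frac{C_1}{\varepsilon'-\varepsilon}\,|g|_{\varepsilon'},\qquad0\le\varepsilon<\varepsilon'\le\varepsilon_0.$$

Integrating $n$ times from $t_1$, with increments $\varepsilon_0/n$, gives

$$|g(t)|_0\le\frac1{n!}\Bigl(\frac{C_1n(t_1-t)}{\varepsilon_0}\Bigr)^n\sup_{[t_2,t_1]}|g|_{\varepsilon_0}.$$

The right-hand side tends to zero when $t_1-t<\varepsilon_0/(eC_1)$. Finitely many such steps give $g=0$ on $[t_2,t_1]$. Letting $t_2\to0$, we obtain $g=0$ on $[0,T]$.

Now (2.2) gives $\Lambda_1'=\Lambda_2'$. The base times agree, so $\Lambda_1=\Lambda_2$, and the first assertion follows. The second has the same proof without the term $\Lambda'\tilde f$. ∎

## 3 Identification for smooth initial data

We call a nonzero $f_{\rm in}\in X_{0,2}^+$ *regular* if it agrees almost everywhere near zero with a function that is $C^\infty$ up to $x=0$. No smoothness is required elsewhere. Gaussian, exponential and log-normal data are regular, as are all nonzero data in $X_{0,2}^+$ that vanish near zero.

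> **Theorem 3.1 (Identification from one snapshot).** Assume (H1)–(H4) and
> $$\lambda\notin\mathbb Q+\nu\mathbb Q.\tag{3.1}$$
> For $i=1,2$, let $f_i$ be a solution on $[0,T_i]$ with control $u_i\in\mathcal U_{T_i}$ and regular initial datum. Suppose that $f_1(T_1)=f_2(T_2)$ on $(0,x_{\max})$ for some $x_{\max}>0$. Then:
>
> (i) $T_1=T_2$.
>
> (ii) If $f_1(0)=f_2(0)$, then $u_1=u_2$ almost everywhere.
>
> (iii) If $f_1(T_1)=f_2(T_2)$ on all of $(0,\infty)$, then $u_1=u_2$ almost everywhere and $f_1(0)=f_2(0)$.

For each $\nu$, condition (3.1) excludes countably many exponents. For binary fragmentation, it says that $\lambda$ is irrational.

The proof has three parts.

1. **Section 3.1: Expansion.** The solution has a complete asymptotic expansion at $x=0$.
2. **Section 3.2: Two subseries.** Condition (3.1) isolates the contributions of particles formed by no merger and by one merger.
3. **Section 3.3: Inversion.** The second subseries determines $v$ through a Volterra equation.

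### 3.1 Expansion at small sizes

Let $f$ be a solution with regular datum, normalised at $T$. Decrease $r$ so that the datum is smooth on $[0,r]$. Define

$$m(t)=(1+\beta)\int_0^\infty y^{\lambda-\beta}\tilde f(t,y)\,dy,\qquad\mathcal E=\{i\beta+j+k\lambda:\ i,j,k\in\mathbb N_0,\ i+j\ge1\}.$$

The set $\mathcal E$ is locally finite, and its least element is $\beta$.

**Lemma 3.2.** The function $m$ is positive and Lipschitz on $[0,T]$. There are Lipschitz functions $a_p$, $p\in\mathcal E$, such that for every $N\ge\beta$,

$$\tilde f(t,x)=\sum_{p\in\mathcal E,\ p<N}a_p(t)\,x^{p-1}+O(x^{N-1})\quad\text{for a.e. }x\in(0,r),\tag{3.2}$$

uniformly in $t\in[0,T]$.

*Proof.* **Boundedness of $m$.** This is immediate if $\lambda\ge\beta$. Otherwise, apply (2.1) to $\phi=(x+\varepsilon)^{\lambda-\beta}$. The coagulation term is nonpositive, and $\phi(\theta x)\le\theta^{\lambda-\beta}\phi(x)$. Therefore

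$$\frac d{dt}\int\phi f\le\frac{1+\beta}\lambda\int x^\lambda\phi f\le C\int\phi f+CM_1.$$

The initial value is bounded as $\varepsilon\to0$, because $f_{\rm in}$ is bounded near zero. Thus $m$ is bounded. It is positive because $M_1>0$.

**A pointwise bound.** We now have $\mathcal F_gf\le Cx^{\beta-1}$. Drop the loss terms and use $x^{1-\beta}\le y^{1-\beta}+(x-y)^{1-\beta}$. The function $P=x^{1-\beta}f$ satisfies

$$P(t)\le C+C\int_0^tf(s)*P(s)\,ds\quad\text{on }(0,r),$$

where $*$ is convolution in size. Iterate this inequality. Since $f$ is bounded in $L^1$, the remainder tends to zero in $L^1(0,r)$, while the other terms are bounded in $L^\infty$ by an exponential series. Hence $f\le Cx^{\beta-1}$ on $(0,r)$.

Equation (2.2) can consequently be written as

$$\partial_t\tilde f=m\,x^{\beta-1}-\mathcal A\tilde f-[L(t,x)-L(t,0)]\tilde f+v\,Q(\tilde f,\tilde f),\tag{3.3}$$

where

$$\mathcal Ag=x^\lambda g+(1+\beta)x^{\beta-1}\int_0^xy^{\lambda-\beta}g(y)\,dy.$$

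In particular, $|\partial_t\tilde f|\le Cx^{\beta-1}$ on $(0,r)$. Together with the bound on $\|\partial_t\tilde f\|_{0,1}$, this proves that $m$ is Lipschitz.

**Induction on the order.** The pointwise bound is (3.2) for $N=\beta$. Assume (3.2) for some $N$. For $p\ge\beta$,

$$\mathcal Ax^{p-1}=\Bigl(1+\frac{1+\beta}{p+\lambda-\beta}\Bigr)x^{p+\lambda-1}.\tag{3.4}$$

As $\mathcal A$ is a positive operator, $\mathcal A\tilde f$ has an expansion of order $N+\lambda$.

By (H4), $L(t,\cdot)$ has a Taylor expansion that is uniform in $t$. The third term of (3.3) therefore has an expansion of order $N+1$. The Taylor expansion of $K$ at the origin and Euler's Beta integral give an expansion of order $N+\beta$ for the last term.

All exponents produced lie in $\mathcal E$, as do those of the initial datum, and all coefficients are bounded in time. Integrating (3.3) proves (3.2) at order $N+\min\{\lambda,\beta\}$. Uniqueness of asymptotic coefficients makes the successive expansions consistent. It also shows that (3.3) holds coefficient by coefficient. ∎

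### 3.2 The first two layers

By (3.1), each $p\in\mathcal E$ has a unique representation $p=\ell+k\lambda$ with $\ell\in\mathbb N_0+\beta\mathbb N_0$ and $k\in\mathbb N_0$. We call $\ell\geq\beta$ the *layer* of $p$. Collect the layers $\beta$ and $2\beta$ in the formal series

$$G(t,\zeta)=\sum_{k\ge0}a_{\beta+k\lambda}(t)(-\zeta)^k,\qquad H(t,\zeta)=\sum_{k\ge0}a_{2\beta+k\lambda}(t)(-\zeta)^k.$$

Since $\tilde f(T)=f(T)$, the snapshot on $(0,x_{\max})$ determines $G(T)$ and $H(T)$.

In (3.3), the operator $\mathcal A$ preserves layers. The third term raises them by a positive integer, so it reaches layer $2\beta$ only when $\beta=1$. The last term adds two layers and a nonnegative integer. Put

$$c=\frac{1+\beta}\lambda,\qquad q=\frac\beta\lambda.$$

Using (3.4) and $K(0,0)=2$, we find

$$\partial_tG=A_0G+m,\qquad\partial_tH=A_qH-L_1(t)G+v(t)\,\mathcal B[G],\tag{3.5}$$

where

$$A_0\zeta^k=\frac{c+k+1}{k+1}\,\zeta^{k+1},\qquad A_q\zeta^k=\frac{q+c+k+1}{q+k+1}\,\zeta^{k+1},$$

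$$\mathcal B[G](\zeta)=\int_0^1[\theta(1-\theta)]^{\beta-1}\,G(\theta^\lambda\zeta)\,G((1-\theta)^\lambda\zeta)\,d\theta.$$

Here $L_1=\partial_xL(\cdot,0)$ if $\beta=1$, and $L_1=0$ otherwise. The datum contributes only to $k=0$, so $G(0)=g_0\ge0$ and $H(0)=h_0$ are constants.

**The first layer.** For $j=0,1$, define the entire functions

$$E_j(\xi)=\sum_{k\ge0}\frac{\Gamma(c+k+1)}{\Gamma(c+1)\,(k+j)!}\,\frac{\xi^k}{k!}.$$

Solving the first equation of (3.5) coefficient by coefficient gives

$$G(t,\zeta)=\int_{[0,t]}E_0((t-s)\zeta)\,\mathfrak m(ds),\qquad\mathfrak m=g_0\delta_0+m(s)\,ds.\tag{3.6}$$

Fix an integer $n>c$. The quotient $\Gamma(c+k+1)/(k+n)!$ is a positive multiple of $\int_0^1\rho^{c+k}(1-\rho)^{n-c-1}d\rho$, and $(k+n)!/(k+j)!$ is a monic polynomial in $k$. It follows that

$$E_j(\xi)=\int_0^1\rho^c(1-\rho)^{n-c-1}P_j(\rho\xi)\,e^{\rho\xi}\,d\rho,\tag{3.7}$$

where $P_j$ is a polynomial of degree $n-j$ with positive leading coefficient.

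**The second layer.** Define

$$\mathcal RH(\zeta)=\int_0^1\rho^q(1-\rho)^{c-1}H(\rho\zeta)\,d\rho.$$

This operator multiplies $\zeta^k$ by $\mathrm B(q+k+1,c)$. It therefore acts on formal series and satisfies $\mathcal RA_q=\zeta\mathcal R$. The second equation of (3.5) yields

$$\mathcal RH(T)=h_0\,\mathrm B(q+1,c)\,e^{T\zeta}+\int_0^Te^{(T-t)\zeta}\Bigl(v(t)\,\mathcal R\mathcal B[G(t)]-L_1(t)\,\mathcal RG(t)\Bigr)dt.\tag{3.8}$$

The right-hand side is entire in $\zeta$.

### 3.3 Recovering the normalised control

Formula (3.8) contains the unknowns $h_0$ and $L_1$ as well as $v$. The terms with $h_0$ and $L_1$ involve only exponentials $e^{s\zeta}$ with $s\le T$. We show that such terms cannot compensate for a change in $v$.

**Proposition 3.3.** Let $G$ be given by (3.6), with $g_0\ge0$ and $m$ positive and Lipschitz. Suppose that $\chi\in L^\infty(0,T)$ and finite signed measures $\varrho_i$ satisfy

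$$\int_0^T\chi(t)\,e^{(T-t)\zeta}\,\mathcal R\mathcal B[G(t)](\zeta)\,dt=\sum_{i=0}^n\zeta^i\int_{[0,T]}e^{s\zeta}\varrho_i(ds)\quad\text{for all }\zeta>0.\tag{3.9}$$

Then $\chi=0$ almost everywhere.

*Proof.* Suppose not, and let $t^*>0$ be the largest point of the essential support of $\chi$.

**A superposition formula.** For some $j\in\{0,1\}$, we can write

$$G(t,\zeta)=\int_{[0,t]}(t-s)^jE_j((t-s)\zeta)\,\mathfrak n(ds),\qquad\mathfrak n=n_0\delta_0+n_1(s)\,ds,$$

with $n_0>0$ and $n_1\in L^\infty$. If $g_0>0$, this is (3.6). If $g_0=0$, integrate by parts, using $\partial_\tau[\tau E_1(\tau\zeta)]=E_0(\tau\zeta)$. This gives $j=1$, $n_0=m(0)$ and $n_1=m'$.

Inserting (3.7), we obtain

$$\mathcal R\mathcal B[G(t)](\zeta)=\iint_{[0,t]^2}k_{(t-s_1,\,t-s_2)}(\zeta)\,\mathfrak n(ds_1)\,\mathfrak n(ds_2).$$

Here, for $\tau=(\tau_1,\tau_2)\in[0,T]^2$ and $M=2(n-j)$,

$$k_\tau(\zeta)=\sum_{i=0}^M\zeta^i\int_{[0,1]^4}e^{\zeta\phi_\tau}\,W_{i,\tau}\,d\Sigma,\qquad\phi_\tau=\rho_0\bigl(\rho_1\tau_1\theta^\lambda+\rho_2\tau_2(1-\theta)^\lambda\bigr),$$

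and $\Sigma$ is the finite measure

$$d\Sigma=\rho_0^q(1-\rho_0)^{c-1}\prod_{l=1}^2\rho_l^c(1-\rho_l)^{n-c-1}\;[\theta(1-\theta)]^{\beta-1}\,d\rho_0\,d\rho_1\,d\rho_2\,d\theta.$$

The function $W_{i,\tau}$ is the coefficient of $\zeta^i$ in

$$(\tau_1\tau_2)^j\,P_j(\rho_0\rho_1\tau_1\theta^\lambda\zeta)\,P_j(\rho_0\rho_2\tau_2(1-\theta)^\lambda\zeta).$$

By Hölder's inequality, the maximum of $\phi_\tau$ is

$$\Phi(\tau)=\bigl(\tau_1^{1/(1-\lambda)}+\tau_2^{1/(1-\lambda)}\bigr)^{1-\lambda}.$$

In particular, $\Phi(t,t)=(1+\sigma)t$ with $\sigma=2^{1-\lambda}-1>0$.

Let $\pi_{i,\tau}$ be the image of $W_{i,\tau}\,\Sigma$ under $y=\Phi(\tau)-\phi_\tau$. These measures are supported in $[0,2T]$, have uniformly bounded variation, and depend weakly continuously on $\tau$.

**Behaviour near the maximum.** Let $\mathcal N$ be a small closed square centred at $(t^*,t^*)$; the definitions above extend to $\tau\in\mathcal N$. For such $\tau$, the function

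$$\Psi_\tau(\theta)=\tau_1\theta^\lambda+\tau_2(1-\theta)^\lambda$$

has a unique maximiser $\theta_\tau\in(0,1)$, and $\Psi_\tau''<0$. Thus $\phi_\tau$ attains its maximum only at $\rho_0=\rho_1=\rho_2=1$, $\theta=\theta_\tau$. Near that point, introduce

$$\begin{gathered}\eta=\operatorname{sgn}(\theta-\theta_\tau)\sqrt{\Phi(\tau)-\Psi_\tau(\theta)},\qquad y_1=(1-\rho_1)\tau_1\theta^\lambda,\qquad y_2=(1-\rho_2)\tau_2(1-\theta)^\lambda,\\y_0=(1-\rho_0)\bigl(\rho_1\tau_1\theta^\lambda+\rho_2\tau_2(1-\theta)^\lambda\bigr).\end{gathered}$$

These are analytic coordinates, depending analytically on $\tau$, in which $y=y_0+y_1+y_2+\eta^2$. The measure $W_{i,\tau}\Sigma$ has density $y_0^{c-1}(y_1y_2)^{n-c-1}$ times an analytic function. For $i=M$, that function is positive at the origin.

Only its even part in $\eta$ contributes to $\pi_{i,\tau}$. Set $y_3=\eta^2$ and rescale $(y_0,\dots,y_3)$ to the unit simplex. We find that, on an interval $[0,y_*]$ independent of $\tau\in\mathcal N$,

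$$\pi_{i,\tau}(dy)=y^{\gamma-1}b_i(\tau,y)\,dy,\qquad\gamma=2n-c+\tfrac12,\tag{3.10}$$

with $b_i\in C^\infty(\mathcal N\times[0,y_*])$ and $b_M(\tau,0)>0$.

**Removing the power singularity.** For $a\in\mathbb R$, let $\mathcal I^a$ denote convolution with the distribution $y_+^{a-1}/\Gamma(a)$, whose Laplace transform is $\zeta^{-a}$. It acts on tempered distributions supported in $[0,\infty)$. The restriction of the image to $(-\infty,y_*)$ depends only on the restriction of the argument to that set. Define

$$\Pi_\tau=\sum_{i=0}^M\mathcal I^{M-\gamma-i}\pi_{i,\tau}.$$

Its Laplace transform is $\zeta^{\gamma-M}e^{-\Phi(\tau)\zeta}k_\tau(\zeta)$.

Expand $b_i$ in (3.10) to high order in $y$. The operator $\mathcal I^{M-\gamma-i}$ sends $y_+^{\gamma+l-1}/\Gamma(\gamma+l)$ to $\delta_0$ if $i=M$ and $l=0$. In every other case the image is a multiple of $y_+^{M-i+l-1}$, which is locally bounded. The Taylor remainder, extended by zero to $y<0$, has as many bounded derivatives as we wish, so its image is bounded too. Therefore, for $\tau\in\mathcal N$,

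$$\Pi_\tau=\Gamma(\gamma)\,b_M(\tau,0)\,\delta_0+R_\tau\quad\text{on }(-\infty,y_*),\tag{3.11}$$

where the functions $R_\tau$ are uniformly bounded and vanish for $y<0$.

**A Volterra equation.** Multiply (3.9) by $\zeta^{\gamma-M}e^{-(T+\sigma t^*)\zeta}$. The right-hand side becomes the Laplace transform of a distribution supported in $[\sigma t^*,\infty)$. By injectivity of the transform,

$$\int_0^{t^*}\chi(t)\iint_{[0,t]^2}\Pi_\tau(y-h)\,\mathfrak n(ds_1)\,\mathfrak n(ds_2)\,dt=0\quad\text{on }\{y<\sigma t^*\},\tag{3.12}$$

where

$$\tau=(t-s_1,t-s_2),\qquad h=\sigma(t^*-t)+\Phi(t,t)-\Phi(\tau)\ \ge\ \sigma(t^*-t).$$

On the compact domain of integration, the continuous function $h$ vanishes only at $(t,s_1,s_2)=(t^*,0,0)$. Decrease $y_*$ so that $y_*<\sigma t^*$ and $h<y_*$ implies $\tau\in\mathcal N$. Only these parameters contribute to (3.12) on $(-\infty,y_*)$, so (3.11) applies there.

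The atom of $\mathfrak n\otimes\mathfrak n$ and the atom of $\Pi_\tau$ together contribute

$$n_0^2\,\Gamma(\gamma)\,b_M((t,t),0)\;\delta_{\sigma(t^*-t)}$$

to the inner integral. Each of the other three parts of $\mathfrak n\otimes\mathfrak n$ has a bounded density in $s_1$ or in $s_2$. Since $\partial_{s_1}h$ and $\partial_{s_2}h$ have a positive lower bound for $\tau\in\mathcal N$, these parts turn the atom of $\Pi_\tau$ into a bounded function of $y$. The remainder $R_\tau$ also gives a bounded function. All these functions vanish for $y<\sigma(t^*-t)$, and their bounds are uniform in $t$.

After integration in $t$, equation (3.12) is thus an identity between bounded functions of $y<y_*$. As $b_M(\cdot,0)$ has a positive lower bound on $\mathcal N$, it implies

$$|\chi(t)|\le C\int_t^{t^*}|\chi(s)|\,ds\qquad\text{for a.e. }t\in(t^*-y_*/\sigma,\,t^*).$$

By Grönwall's lemma, $\chi$ vanishes on this interval. This contradicts the choice of $t^*$. ∎

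### 3.4 Proof of Theorem 3.1

Normalise each solution at its own final time. Equality of the snapshots near zero gives $G_1(T_1)=G_2(T_2)$ and $H_1(T_1)=H_2(T_2)$.

**The elapsed time.** No Taylor coefficient of $E_0$ vanishes. By (3.6), the images of the measures $\mathfrak m_i$ under $s\mapsto T_i-s$ therefore have the same moments. They are compactly supported, so they coincide. Their supports are $[0,T_i]$, because $m_i>0$. Hence $T_1=T_2=:T$, which proves (i). We also obtain $\mathfrak m_1=\mathfrak m_2$, so $m_1=m_2$ and $G_1(t)=G_2(t)$ for every $t$.

**The normalised control.** Subtract the two identities (3.8). By (3.6) and (3.7), the terms containing $h_0$ and $L_1$ have the form of the right-hand side of (3.9). Proposition 3.3, applied to $\chi=v_1-v_2$, gives $v_1=v_2$.

**Conclusion.** In case (ii), with common datum $f_{\rm in}$, we have

$$m_i(0)=e^{\Lambda_i(0)}(1+\beta)\int y^{\lambda-\beta}f_{\rm in}(y)\,dy.$$

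It follows that $\Lambda_1(0)=\Lambda_2(0)$, and so $\tilde f_1(0)=\tilde f_2(0)$. In case (iii), $\tilde f_1(T)=\tilde f_2(T)$ by assumption. Proposition 2.3 completes the proof in both cases. ∎

**Remark 3.4.** For (i) and (ii), it is enough that $f_1(T_1,x)-f_2(T_2,x)=O(x^N)$ as $x\to0$ for every $N$. Under the hypotheses of the theorem, the snapshot also determines both fragmentation exponents. Indeed, (3.6) shows that $a_\beta(T)$ and $a_{\beta+\lambda}(T)$ are nonzero. Thus $\nu$ is the first exponent in the expansion of $f(T)$, and $\nu+\lambda$ is the first one outside $\mathbb Q+\nu\mathbb Q$.

## 4 Identification for every fragmentation exponent

When (3.1) fails, different layers can share exponents. In this section we separate the successive mergers by the sizes they produce. This is possible when the datum has very narrow peaks at small sizes.

**Definition 4.1.** A datum $f_{\rm in}\in X_{0,2}^+$ is *marked* if there are intervals $I_j=[\varepsilon_j,\varepsilon_j+\kappa_j]$, with $0<\varepsilon_j\to0$ and $\eta_j:=\int_{I_j}f_{\rm in}>0$, such that

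$$\omega_j:=\kappa_j+\sup_{|B|\le\kappa_j}\int_{B\setminus I_j}f_{\rm in}=O\bigl((\varepsilon_j\eta_j)^N\bigr)\quad\text{for every }N.$$

The supremum is taken over intervals $B\subset(0,\infty)$.

> **Theorem 4.2 (Generic identification).** The marked data contain a dense $G_\delta$ subset of $X_{0,2}^+$.
>
> Assume (H1)–(H3). Let $f_1,f_2$ be solutions with the same marked datum and controls $u_i\in\mathcal U_{T_i}$. If $f_1(T_1)=f_2(T_2)$ on $(0,x_{\max})$ for some $x_{\max}>0$, then $T_1=T_2$ and $u_1=u_2$ almost everywhere.

The proof rests on a formula that recovers the moments of $\int_0^tv$ from particle counts.

### 4.1 A reconstruction formula

Let $f$ be a solution with marked datum, normalised at $0$, and put $V(t)=\int_0^tv$. Write $nI_j=[n\varepsilon_j,n\varepsilon_j+n\kappa_j]$ and define

$$p_{n,j}=\eta_j^{-n}\int_{nI_j}f(T,x)\,dx,\qquad S_j(z)=\sum_{n\ge1}\frac{p_{n,j}}{p_{1,j}}\,z^{n-1}.$$

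The series is formal, and $[z^k]$ denotes extraction of a coefficient. The proof below shows that $p_{1,j}\to e^{-\Lambda(T)}>0$.

**Proposition 4.3.** For every integer $k\ge2$,

$$\lim_{j\to\infty}\varepsilon_j^{-\lambda}\,[z^k]\frac1{S_j(z)}=\bigl[(k+1)^\lambda-2k^\lambda+(k-1)^\lambda\bigr]\int_0^TV(t)^k\,dt.\tag{4.1}$$

*Proof.* Fix $N>k$ and omit the index $j$. Constants may depend on $N$ but not on $j$. Since $\kappa=O(\varepsilon^2)$, for large $j$ the intervals $I,2I,\dots,NI$ are disjoint and lie in $\Omega=(0,(N+1)\varepsilon)\subset(0,r)$. On $\Omega$, by (H3),

$$\partial_t\tilde f=v\,Q(\tilde f,\tilde f)-D\tilde f+\mathcal F_g\tilde f,\qquad D=x^\lambda+L(t,x)-L(t,0)=x^\lambda+O(\varepsilon).$$

**Particles assembled from the peak.** Define $g_1,\dots,g_N$ recursively by

$$\partial_tg_n=-Dg_n+v\sum_{i=1}^{n-1}Q(g_i,g_{n-i}),\qquad g_1(0)=\mathbf 1_If_{\rm in},\qquad g_n(0)=0\quad(n\ge2).$$

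Then $g_n$ is nonnegative, is supported in $nI$, and satisfies $\int g_n\le C\eta^n$. Put $g=\sum_{n\le N}g_n$ and $R=\tilde f-g$. The terms $Q(g_i,g_l)$ with $i+l>N$ vanish on $\Omega$, so there

$$\partial_tR=v\,Q(\tilde f+g,R)-DR+\mathcal F_g\tilde f,\qquad R(0)=\mathbf 1_{\Omega\setminus I}f_{\rm in}.$$

**The remaining particles.** Let $\xi(t)$ be the supremum of $\int_B|R(t)|$ over intervals $B\subset\Omega$ of length at most $\kappa$. Then $\xi(0)\le\omega$. Translation preserves length, so $\int_B|Q(\tilde f+g,R)|\le C\xi$. With $b=\min\{\lambda,\beta\}$, we also have

$$\int_B\mathcal F_g\tilde f\le C\int y^{\lambda-\beta}\min\{y,\kappa\}^\beta\tilde f(y)\,dy\le C\kappa^b\int y^{\lambda-b}\tilde f(y)\,dy\le C\kappa^b.$$

Grönwall's lemma gives $\xi\le C(\omega+\kappa^b)$. Set $d_n=\eta^{-n}\int g_n$. Since the datum is marked, it follows that

$$e^{\Lambda(T)}p_n=d_n(T)+O(\varepsilon),\qquad1\le n\le N.\tag{4.2}$$

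**A perturbed Riccati equation.** By (H3) and symmetry, $K=2+O(\varepsilon)$ on $\Omega^2$. Moreover, $D=(n\varepsilon)^\lambda+O(\varepsilon)$ on $nI$. Hence

$$d_n'=v\sum_{i=1}^{n-1}d_id_{n-i}-(n\varepsilon)^\lambda d_n+O(\varepsilon).$$

Work modulo $z^N$ and set $P=\sum_{n=1}^Nd_nz^{n-1}$. We have $P|_{t=0}=1$ and $d_1=1+O(\varepsilon^\lambda)$, so $1/P$ has bounded coefficients. It satisfies

$$\partial_t\frac1P=-vz+\frac{\varepsilon^\lambda}{P^2}\sum_{n=1}^Nn^\lambda d_nz^{n-1}+O(\varepsilon).$$

A first integration gives $1/P=1-Vz+O(\varepsilon^\lambda)$, that is, $d_n=V^{n-1}+O(\varepsilon^\lambda)$. Substituting this back yields

$$\frac1{P(T)}=1-V(T)z+\varepsilon^\lambda\int_0^T(1-Vz)^2\sum_{n=1}^Nn^\lambda(Vz)^{n-1}\,dt+o(\varepsilon^\lambda).$$

By (4.2), $1/S=d_1(T)/P(T)+O(\varepsilon)$. Extracting the coefficient of $z^k$ proves (4.1). ∎

### 4.2 Proof of Theorem 4.2

**Genericity.** Let $O_N$ be the set of data admitting an interval with $\varepsilon<1/N$, $0<\eta<1$ and $\omega<(\varepsilon\eta)^N$. For a fixed interval, $\eta$ and $\omega$ depend continuously on the datum, so $O_N$ is open.

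To see that it is dense, fix $\varepsilon<1/N$ and a small $\eta_0>0$, and add $\eta_0\kappa^{-1}\mathbf 1_{[\varepsilon,\varepsilon+\kappa]}$ to any datum. The perturbation has norm $O(\eta_0)$. As $\kappa\to0$, we have $\eta\to\eta_0$ and $\omega\to0$.

By Baire's theorem, $\bigcap_NO_N$ is a dense $G_\delta$ set. All its elements are marked.

**Identification.** For fixed $k$ and large $j$, the left-hand side of (4.1) involves only the datum and the snapshot on $(0,x_{\max})$. The bracket on the right is nonzero, because $x^\lambda$ is strictly concave. Therefore

$$\int_0^{T_1}V_1^k\,dt=\int_0^{T_2}V_2^k\,dt\qquad\text{for all }k\ge2.$$

Let $\pi_i$ be the image of Lebesgue measure on $[0,T_i]$ under the strictly increasing function $V_i$. The compactly supported measures $s^2\pi_i(ds)$ have equal moments, so they coincide. Neither $\pi_i$ has an atom at zero, hence $\pi_1=\pi_2$.

The total mass of $\pi_i$ is $T_i$, and its distribution function is $V_i^{-1}$. Thus $T_1=T_2$ and $v_1=v_2$. Finally, $\tilde f_1(0)=\tilde f_2(0)$, and Proposition 2.3 gives $u_1=u_2$. ∎

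## 5 Consequences for the control problem

We return to the functional (1.2). Two results of [16], valid under (H1)–(H2), will be used:

- If $u_n\rightharpoonup u$ in $L^2(0,T)$ with $u_n\in\mathcal U_T$, then $f_{u_n}(T)\rightharpoonup f_u(T)$ in $L^1(0,\infty)$ [16, Theorem 3.3].
- If $\psi$ is weakly lower semicontinuous in $L^1(0,\infty)$, then $J$ has a minimiser in $\mathcal U_T$ [16, Theorem 3.1].

> **Theorem 5.1.** Assume (H1)–(H3). Suppose either that $f_{\rm in}$ is marked, or that it is regular and (H4) and (3.1) hold. Fix $T>0$ and $x_{\max}>0$.
>
> (i) No state $f_u(T)$ lies on a stationary or time-periodic solution of (1.1) with an admissible control.
>
> (ii) Fix $w\ge0$. For $\varphi$ in a dense $G_\delta$ subset of $C([0,x_{\max}])$, the problem with terminal cost $\psi(f)=\int_0^{x_{\max}}\varphi f$ has exactly one optimal control.
>
> (iii) Given $u^\dagger\in\mathcal U_T$, set
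> $$\psi(f)=\sum_{n\ge0}2^{-n}\Bigl(\int_0^{x_{\max}}(x/x_{\max})^n\,\bigl(f-f_{u^\dagger}(T)\bigr)\,dx\Bigr)^2.$$
> For $w=0$, the only optimal control is $u^\dagger$. As $w\downarrow0$, any choice of optimal controls $u_w$ converges to $u^\dagger$ strongly in $L^2(0,T)$.

*Proof.* By Theorem 3.1 or 4.2, the restriction of $f_u(T)$ to $(0,x_{\max})$ determines $(T,u)$.

**Unreachable states.** If $f_u(T)$ lay on such a solution, we could follow that solution for one period. The same state would then be reached from $f_{\rm in}$ at two different times, which is impossible.

**Generic uniqueness.** The optimal value is a concave Lipschitz function of $\varphi$. Mazur's theorem states that a continuous convex function on a separable Banach space is Gateaux differentiable on a dense $G_\delta$ set [15, Theorem 1.20]. For each optimal control $u$, the functional $\phi\mapsto\int_0^{x_{\max}}\phi f_u(T)$ is a supergradient of the optimal value. At a point of differentiability there is only one supergradient. All optimal controls then give the same snapshot on $(0,x_{\max})$, and so they coincide.

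**Reconstruction.** The cost $\psi$ is convex and continuous on $L^1$, hence weakly lower semicontinuous. It vanishes exactly when $f=f_{u^\dagger}(T)$ on $(0,x_{\max})$. This proves the assertion for $w=0$. For $w>0$, comparison with $u^\dagger$ gives

$$\|u_w-1\|_{L^2}\le\|u^\dagger-1\|_{L^2},\qquad\psi(f_{u_w}(T))\le\frac w2\|u^\dagger-1\|_{L^2}^2.$$

Every weak limit point $u$ as $w\downarrow0$ therefore satisfies $\psi(f_u(T))=0$, and so equals $u^\dagger$. The first inequality upgrades weak convergence to strong convergence. ∎

**Remark 5.2.** The analysis of singular arcs for $w=0$ is left open in [16]. In the present setting, part (iii) shows that no bang-bang or regularity property of optimal controls can hold for all smooth convex terminal costs. Theorem 3.1(iii) gives a further obstruction: under its hypotheses, trajectories from distinct regular data never meet, whatever controls and positive durations are chosen.

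## 6 Conclusion and perspectives

Under Assumptions H, sublinear fragmentation allows the smallest particles to record the entire history of the control. We proved this for all regular data when (H4) and (3.1) hold, and for generic data at every exponent. In the first case, the full terminal state also determines the initial datum.

The following questions are not settled here.

(a) **Resonant exponents with regular data.** We do not know whether Theorem 3.1 holds for $0<\lambda<1$ without (3.1). This includes the exponents $\lambda=1/2$, $\nu=0$ of the numerical test in [16]. The example in Section 1.1 shows that the conclusion fails at $\lambda=1$.

(b) **Other kernels and windows.** Hypothesis (H3) excludes kernels that vanish at the origin, as well as the sharp cut-off in $x+y$ used in that numerical test. Our proofs also require the observation window to reach zero size.

(c) **Stability.** Both arguments use information at arbitrarily small sizes and give no error estimate. A quantitative version would show how much of the control can be recovered from a noisy histogram.
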